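# Regularity of Quasi-continuum-like Reduced Equations with Coupled Constraints: Uniform Bounds for Coercive Lattice Problems on Tensor-Product Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "optimize and interpolate" approach replaces a large constrained optimization problem by the optimality conditions of a few representative variables, and interpolates the others. Anitescu, Negrut, Zapol, and El-Azab proved that these reduced equations are regular under two restrictions: no constraint couples the two groups of variables, and the Hessian and the interpolation operator nearly satisfy an algebraic identity (the H-T assumption).

We remove both restrictions for lattice problems with multilinear interpolation on tensor-product meshes, in any dimension. We assume a regular minimizer, decaying interactions, a small interpolation error, and slow variation of the linearized problem near the eliminated layers. If coupled constraints are present, the lattice must also be large and the constraint data must, on average, vary little over an element. The reduced equations then have a locally unique solution that is quasi-optimal in the maximum norm. For fixed coercivity, constraint, smoothness, and decay bounds, the constants are independent of the lattice size and of the mesh.

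For general problems and interpolation operators, we extend the earlier theorem to coupled constraints under an explicit inequality. For injective interpolation operators this inequality cannot be weakened.

## 1. Introduction

This work concerns the nonlinear equations produced by force-based, nonlocal quasi-continuum reduction [10, 15]. Most state variables are replaced by interpolants of a small set of representative variables, and equilibrium is imposed only on the latter. The resulting system is in general not a gradient, so stability of the full problem does not make it well posed.

Anitescu, Negrut, Zapol, and El-Azab [1, Theorem 1] proved well-posedness near a regular minimizer that is accurately interpolated. Their theorem has three limitations.

- It requires $H_{21}+H_{22}T$ to be small, where $H$ is the Hessian of the Lagrangian and $T$ is the interpolation operator. This H-T assumption can fail even for a perfect crystal (Section 4.1).
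- It excludes constraints that involve both representative and interpolated variables, such as a prescribed total charge. That case is left open in [1, Section 3.2].
- Its constants depend on $T$, whose Euclidean norm grows with the coarsening ratio.

Theorem 1 below removes all three limitations for coercive lattice problems with decaying interactions and tensor-product meshes. The H-T assumption is replaced by a quantitative form of the rule that defects and boundaries must be resolved. Neighboring elements may have arbitrary size ratios and aspect ratios. Theorem 2 treats general problems. It contains the regularity statement of [1, Theorem 1], and it shows that this statement becomes false if coupled constraints are admitted without a further condition.

Earlier results on equilibrium at the nodes of a nonlocal quasi-continuum mesh are largely negative. Knap and Ortiz [10] observed zero-energy modes, and Luskin and Ortner [14] showed that node-based summation rules are inaccurate for elastic chains. The force-based methods analyzed in [8, 12, 13] use a continuum model in the coarse region and lead to different equations.

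The closest techniques come from spline collocation. Arnold and Wendland [4] observed that nodal collocation with splines of odd degree is a Galerkin method for derivatives. Arnold and Saranen [3] and Anttila, Hämäläinen, and Saranen [2] carried this idea to two-dimensional tensor-product meshes. Those are Sobolev-norm convergence results for a fixed operator on a fixed domain. Fourier methods give stability on uniform meshes [7, 11].

We use a discrete form of the Arnold–Wendland test function, and weighted estimates in the manner of [6, 9]. The new ingredient is a test operator that is bounded independently of the mesh and tolerates nonsymmetric, operator-valued coefficients with defects. It can therefore be applied in one coordinate direction after another. A separate averaging argument controls the coupled constraints.

Section 2 formulates the problems and the assumptions. Section 3 states and proves the two theorems. Section 4 examines the assumptions and applies Theorem 1 to a screened Thomas–Fermi–Dirac model.

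**Notation.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, except that $|t|=\max_j|t_j|$ for $t\in\mathbb Z^d$. For vector-valued functions on a finite set,
$$\langle u,v\rangle=\sum_i u(i)\cdot v(i),\qquad \|u\|_2^2=\langle u,u\rangle,\qquad \|u\|_\infty=\max_i|u(i)|.$$
Shifts and differences are $\tau_tu(i)=u(i+t)$ and $D_j=\tau_{e_j}-I$. Functions are identified with multiplication operators, and $[X,Y]=XY-YX$.

## 2. Formulation of the Reduced Problem

Let $x=(x_1;x_2)$, where $x_1$ contains the representative variables, and consider
$$\text{(O)}\qquad \min f(x_1,x_2)\quad\text{s.t.}\quad g_1(x_1)=0,\quad g_2(x_2)=0,\quad g_3(x_1,x_2)=0 .$$
Let $\mathcal L=f+\sum_k\lambda_k\cdot g_k$, let $(x^*,\lambda^*)$ satisfy the first-order optimality conditions, and put $H=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$. Given a linear interpolation operator $T$, define $Px_1=(x_1;Tx_1)$ and $Rx=x_1$. The reduced equations are
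$$\text{(RE)}\qquad R\,\nabla_x\mathcal L(Px_1,\lambda)=0,\qquad g_1(x_1)=0,\qquad g_3(Px_1)=0 .$$
They do not contain $\lambda_2$, so the unknown is $w=(x_1;\lambda_1;\lambda_3)$.

We work in two settings. For a *general problem*, all norms are Euclidean and we set $N=1$. A *lattice problem* has the following structure.

1. The state is a function $x:\Lambda\to\mathbb R^p$, where $\Lambda=\Lambda_1\times\dots\times\Lambda_d$, $\Lambda_j=\mathbb Z/N_j\mathbb Z$, and $N=\#\Lambda$. A site may stand for a whole crystal cell.
2. The representative sites, or nodes, form a set $Z=Z_1\times\dots\times Z_d$, with $\emptyset\ne Z_j\subset\Lambda_j$. The eliminated layers are $U_j=\Lambda_j\setminus Z_j$.
3. The interpolation is $P=P_1\otimes\dots\otimes P_d$, where $P_j$ is periodic piecewise linear interpolation from $Z_j$. We write $Pv=\sum_{z\in Z}\varphi_zv(z)$, and $R_j$ for restriction to $Z_j$.
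4. The separable constraints act site by site: $g_1=(c_i(x(i)))_{i\in Z}$ and $g_2=(c_i(x(i)))_{i\notin Z}$. Each $c_i$ may be nonlinear, vector-valued, or absent.

Finite crystals are included by cutting the interactions across the faces. For lattice problems, $\|\cdot\|$ is the maximum of the Euclidean norms of the blocks $x(i)$, of the multipliers of the individual $c_i$, and of $\lambda_3$. Residuals are measured in the same way. In particular, $\|P\|=1$.

In both settings let $F(x,\lambda)=(\nabla_x\mathcal L;\,g_1;\,g_2;\,g_3/N)$. The factor $1/N$ is the natural one for a constraint that sums over all sites.

**Smoothness Assumption:** On the closed ball of radius $1/\Gamma$ about $(x^*,\lambda^*)$, the derivative $F'$ is bounded by $\Gamma$ and has Lipschitz constant $\Gamma$.

**Regularity Assumption:** At $x^*$, the Jacobian of $(g_1;g_2;N^{-1/2}g_3)$ has full row rank, with least singular value at least $\sigma>0$. On its null space, $\langle u,Hu\rangle\ge\sigma\|u\|_2^2$.

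Let $\Phi(w)$ consist of the rows of $F(Px_1,\lambda_1,\lambda_2^*,\lambda_3)$ that occur in (RE), and put
$$w^*=(x_1^*;\lambda_1^*;\lambda_3^*),\qquad \epsilon=\|x_2^*-Tx_1^*\|.$$
We call (RE) *regular with constants $(\delta,C)$* if the following hold on the closed ball of radius $\delta$ about $w^*$. The Jacobian $\Phi'$ is invertible, with $\|\Phi'(w)^{-1}\|\le C$. Moreover, $\Phi$ has exactly one zero $\hat w$ in the ball, and
$$\|\hat w-w^*\|+\|P\hat x_1-x^*\|\le C\epsilon .\tag{1}$$

## 3. Analysis of the Reduced Problem

### 3.1. The Lattice Case: Regularity without the H-T Assumption

Two further assumptions are needed. Let $Q(i)$ be the orthogonal projector onto $\ker\nabla c_i(x^*(i))$, with $Q(i)=I$ if $c_i$ is absent. Write $B=\nabla g_3(x^*)$, so that $Bu=\sum_iB(i)u(i)$.

**Decay Assumption:** $H=\sum_{t\in\mathbb Z^d}H_t\tau_t$, where the $p\times p$ matrices $H_t(i)$ satisfy $|H_t(i)|\le a_t$ and $\sum_t(1+|t|)^{d+1}a_t\le\Gamma$.

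**Resolution Assumption (with length $\ell$):**

(a) For every $j$ and $t$, and every site $i$ with $\operatorname{dist}(i_j,U_j)<\ell$,
$$|D_jH_t(i)|\le a_t/\ell,\qquad |D_jQ(i)|\le1/\ell,\qquad |D_jB(i)|\le1/\ell .$$

(b) If $g_3\neq\emptyset$, then $N\ge\ell$ and
$$\frac1N\sum_{i\in\Lambda}\sum_{z\in Z}\varphi_z(i)\big(|B(i)-B(z)|+|Q(i)-Q(z)|\big)\le\frac1\ell .$$

Part (a) does not restrict variation in direction $j$ at distance $\ell$ or more from $U_j$. That is where defects and boundaries lie. The sum in (b) vanishes when the only constraint is a total charge.

**Theorem 1.** *There are positive constants $\ell_0,\epsilon_0,\delta,C$, depending only on $d$, $\Gamma$, and $\sigma$, with the following property. If a lattice problem satisfies the smoothness, regularity, and decay assumptions, satisfies the resolution assumption with $\ell\ge\ell_0$, and has $\epsilon\le\epsilon_0$, then (RE) is regular with constants $(\delta,C)$. Moreover,*
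$$\|P\hat x_1-x^*\|_\infty\le 2C\min_v\|Pv-x^*\|_\infty .\tag{2}$$

The proof uses five lemmas. The first is the standard passage from a linear to a nonlinear estimate, and it holds in both settings. With all derivatives taken at $(x^*,\lambda^*)$, let
$$M=\begin{bmatrix}RHP&\nabla g_1^T&RB^T\\ \nabla g_1&0&0\\ N^{-1}BP&0&0\end{bmatrix}.$$

**Lemma 1.** *Suppose that the smoothness assumption holds and $\|M^{-1}\|\le K$. Then there are $\epsilon_0,\delta,C>0$, depending only on $\Gamma$, $K$, and $\|P\|$, such that (RE) is regular with constants $(\delta,C)$ whenever $\epsilon\le\epsilon_0$.*

*Proof.* Take
$$\delta=\min\{(2\Gamma\|P\|)^{-1},(4K\Gamma\|P\|^2)^{-1}\},\qquad \epsilon_0=\min\{\delta,\delta/(2K\Gamma)\}.$$
If $\|w-w^*\|\le\delta$, the point $(Px_1,\lambda_1,\lambda_2^*,\lambda_3)$ lies within $2\|P\|\delta$ of $(x^*,\lambda^*)$. Hence $\|\Phi'(w)-M\|\le2\Gamma\|P\|^2\delta\le1/(2K)$, and $\|\Phi'(w)^{-1}\|\le2K$.

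Also $\|\Phi(w^*)\|\le\Gamma\epsilon$. Therefore $w\mapsto w-M^{-1}\Phi(w)$ maps the ball into itself and contracts by the factor $1/2$. Its fixed point satisfies $\|\hat w-w^*\|\le2K\Gamma\epsilon$, which gives (1). □

In the rest of this subsection, $c$, $C$, and the constants in $O(\cdot)$ depend only on $d,\Gamma,\sigma$. So does the threshold meant by "$\ell$ large". None of them depends on $p$. Define
$$\chi_j(i)=\max\{0,\,1-\operatorname{dist}(i_j,U_j)/\ell\},$$
with $\chi_j=0$ if $U_j=\emptyset$. Call an operator $G=\sum_tG_t\tau_t$ *admissible* if
$$\langle u,Gu\rangle\ge\sigma\|u\|_2^2\ \text{ for all }u,\qquad |G_t|\le a_t,\qquad \chi_j|D_jG_t|\le a_t/\ell,$$
for some numbers $a_t$ with $\sum_t(1+|t|)^{d+1}a_t\le\Gamma$. Symmetry is not required. In both the 2-norm and the maximum norm,
$$\|G\|\le\Gamma,\qquad\|[\chi_j,G]\|\le\Gamma/\ell.\tag{3}$$

A *box of side $L$* is a product $\Omega$ of arcs of $\min\{L,N_j\}$ consecutive points of $\Lambda_j$. It satisfies
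$$\#\{i\in\Omega:i+t\notin\Omega\}\le d|t|\,\#\Omega/L.\tag{4}$$

**Lemma 2.** *Let $d=1$, $\chi=\chi_1$, $\psi=1-\chi$, and $D=D_1$. For functions $v$ on $Z$ define*
$$Av=(\psi^2+\chi^2)v+\frac{\Gamma^2}{\sigma^2}R\big(\chi^2D^TDPv\big).$$
*Then $\|A\|_2\le1+4\Gamma^2/\sigma^2$. For $\ell$ large, every admissible $G$ satisfies*
$$\langle Av,RGPv\rangle\ge\tfrac\sigma8\|v\|_2^2 .$$

*Proof.* Put $u=Pv$ and $u'=Du$. Lift $Z$ to an increasing periodic set $\{z_k\}\subset\mathbb Z$, and write $v_k=v(z_k)$. On $[z_k,z_{k+1})$ we have $u'=(v_{k+1}-v_k)/(z_{k+1}-z_k)$. The value $u(z_k+t)$ is a convex combination of the $v_l$ with $|l-k|\le|t|$. For $i\in[z_k,z_{k+1})$, the value $u(i+1+t)$ is a convex combination of the $v_l$ with $k-|t|\le l\le k+1+|t|$. Summing over one period gives
$$\|u'\|_2\le2\|v\|_2,\qquad\|R\tau_tu\|_2\le(1+2|t|)^{1/2}\|v\|_2,\tag{5}$$
$$\sum_i|u'(i)|\,|u(i+1+t)|\le\sum_k|v_{k+1}-v_k|\Big(\sum_{l=k-|t|}^{k+1+|t|}|v_l|^2\Big)^{1/2}\le2(2+2|t|)^{1/2}\|v\|_2^2.\tag{6}$$
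The element lengths do not appear in these estimates. The bound on $A$ follows from (5).

Both $\psi$ and $D^Tu'$ vanish outside $Z$; the latter fact is the observation of [4]. Consequently $\langle Av,RGPv\rangle=s_1+s_2+(\Gamma^2/\sigma^2)s_3$, where
$$s_1=\langle\psi u,\psi Gu\rangle,\qquad s_2=\langle\chi^2v,RGu\rangle,\qquad s_3=\langle u',D(\chi^2Gu)\rangle .$$

*The term $s_1$.* Write $\psi G=G\psi+[\psi,G]$. Since $\psi u$ is supported on $Z$, coercivity and (5) give
$$s_1\ge\sigma\|\psi v\|_2^2-\|v\|_2\sum_ta_t\frac{|t|}\ell\|R\tau_tu\|_2\ge\sigma\|\psi v\|_2^2-\frac C\ell\|v\|_2^2.$$

*The term $s_3$.* The product rule gives
$$D(\chi^2Gu)=\chi^2Gu'+\sum_tD(\chi^2G_t)\,\tau_{t+1}u,\qquad|D(\chi^2G_t)|\le3a_t/\ell .$$
Apply coercivity, (3), and (5) to the first term, and (6) to the sum. This yields
$$s_3\ge\sigma\|\chi u'\|_2^2-\frac C\ell\|v\|_2^2 .$$

*The term $s_2$.* Let $\bar G(i)=\sum_tG_t(i)$. Fix a node $z$, a vector $\xi\in\mathbb R^p$, and a box $\Omega\ni z$ of side $L=\lceil\sqrt\ell\,\rceil$. Coercivity applied to $1_\Omega\xi$, together with (4), gives
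$$\frac1{\#\Omega}\sum_{i\in\Omega}\xi\cdot\bar G(i)\xi\ge(\sigma-\Gamma/L)|\xi|^2 .$$
Since $|D(\chi\bar G)|\le2\Gamma/\ell$ and $|D\chi|\le1/\ell$, we have $\chi(z)|\bar G(i)-\bar G(z)|\le3\Gamma L/\ell$ for $i\in\Omega$. It follows that
$$\chi(z)^2\,\xi\cdot\bar G(z)\xi\ge\big(\sigma\chi(z)^2-C\ell^{-1/2}\big)|\xi|^2 .$$
Up to sign, $\tau_tu-u$ is a sum of $|t|$ shifts of $u'$, each by at most $|t|$. Thus
$$\|\chi(\tau_tu-u)\|_2\le|t|\,\|\chi u'\|_2+t^2\|u'\|_2/\ell .$$
Writing $Gu=\bar Gu+\sum_tG_t(\tau_tu-u)$, we obtain
$$s_2\ge\sigma\|\chi v\|_2^2-\Gamma\|v\|_2\|\chi u'\|_2-C\ell^{-1/2}\|v\|_2^2 .$$

Finally, $\psi^2+\chi^2\ge1/2$ and
$$\Gamma\|v\|_2\|\chi u'\|_2\le\frac\sigma4\|v\|_2^2+\frac{\Gamma^2}\sigma\|\chi u'\|_2^2 .$$
The three estimates therefore add up to $\langle Av,RGPv\rangle\ge(\sigma/4-C\ell^{-1/2})\|v\|_2^2$. □

**Lemma 3.** *Let $d$ be arbitrary, $G$ admissible, and $\ell$ large. Then $\|(RGP)^{-1}\|_\infty\le C$ and $\|G^{-1}\|_\infty\le C$. The second bound does not require the condition on $D_jG_t$.*

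*Proof.* We first prove a bound in the 2-norm. Starting from $G^{(0)}=G$, we construct matrices $A_j$, acting on coordinate $j$ only, such that $\|A_j\|_2\le C$ and
$$G^{(j)}=A_j^TR_jG^{(j-1)}P_j$$
is coercive with constant $8^{-j}\sigma$.

Suppose this has been done up to $j-1$, and let the subscript $<j$ denote a tensor product over the first $j-1$ coordinates. Regard $G^{(j-1)}$ as an operator on functions of $i_j\in\Lambda_j$, whose values are functions of the other coordinates with the 2-norm. Its coefficient for the shift by $s$ is
$$G'_s(i_j)=\sum_{t:\,t_j=s}A_{<j}^T\;G_t(\cdot,i_j,\cdot)\;R_{<j}\,\tau_{t-se_j}\,P_{<j},$$
where $G_t$ is restricted to sites whose first $j-1$ coordinates are representative.

Applying (5) in each of these coordinates shows that $|G'_s|\le a'_s$ and $\chi_j|D_jG'_s|\le a'_s/\ell$, with
$$a'_s=C\sum_{t:\,t_j=s}(1+|t|)^{(d-1)/2}a_t .$$
Since $2+(d-1)/2\le d+1$, we have $\sum_s(1+|s|)^2a'_s\le C$. Lemma 2, with this bound in place of $\Gamma$ and $8^{1-j}\sigma$ in place of $\sigma$, provides $A_j$. After $d$ steps, the square matrix $J=RGP$ satisfies
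$$\|Jv\|_2\ge c\|v\|_2 .\tag{7}$$

To pass to the maximum norm, number each $Z_j$ cyclically. Let $\operatorname{dist}_Z(z,z')$ be the largest cyclic difference between the node numbers of $z$ and $z'$. Then $\varphi_{z'}(z+t)\ne0$ implies $\operatorname{dist}_Z(z,z')\le|t|$. Choose $z^0$ with $|v(z^0)|=\|v\|_\infty$, and for $L\ge1$ put
$$\omega(z)=\big(1+\operatorname{dist}_Z(z,z^0)/L\big)^{-1-d/2}.$$
If $\operatorname{dist}_Z(z,z')\le|t|$, then by convexity
$$\frac{|\omega(z)-\omega(z')|}{\omega(z')}\le(1+|t|/L)^{1+d/2}-1\le\frac{(1+|t|)^{1+d/2}}L .$$
The matrix $R\tau_tP$ has the nonnegative entries $\varphi_{z'}(z+t)$, and its 2-norm is at most $(1+2|t|)^{d/2}$ by (5). Hence $\|[J,\omega]v\|_2\le2^{d/2}\Gamma L^{-1}\|\omega v\|_2$. Fix $L$ so that this factor is at most $c/2$. Then (7) gives
$$\tfrac c2\|v\|_\infty\le\tfrac c2\|\omega v\|_2\le\|\omega Jv\|_2\le\Big(\sum_{k\in\mathbb Z^d}(1+|k|/L)^{-d-2}\Big)^{1/2}\|Jv\|_\infty .$$
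This proves the first bound. The second is the special case $Z=\Lambda$, in which every $\chi_j$ vanishes. □

The last two lemmas deal with the coupled constraints. The rank condition in the regularity assumption says that
$$\sum_i|\nabla c_i^T\nu_i+N^{-1/2}B(i)^T\kappa|^2\ge\sigma^2\Big(\sum_i|\nu_i|^2+|\kappa|^2\Big).$$
Taking $\kappa=0$, or minimizing the left side over $\nu$, we obtain
$$|\nabla c_i^T\nu_i|\ge\sigma|\nu_i|,\qquad\|QB^T\kappa\|_2^2\ge\sigma^2N|\kappa|^2.\tag{8}$$
The smoothness assumption gives $|B(i)|\le\Gamma$.

**Lemma 4.** *Under the smoothness, regularity, decay, and resolution assumptions, with $\ell$ large, $\langle u,Hu\rangle\ge\frac\sigma2\|u\|_2^2$ whenever $Qu=u$.*

*Proof.* We may assume $g_3\ne\emptyset$, so that $N\ge\ell$. Suppose first that $u=Qu$ is supported in a box of side $L$. Let $\tilde u=QB^T\kappa$ be its orthogonal projection onto the range of $QB^T$. Then
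$$\|\tilde u\|_2^2=\kappa\cdot Bu\le\Gamma L^{d/2}|\kappa|\,\|u\|_2,$$
and (8) gives $\|\tilde u\|_2\le CL^{d/2}\ell^{-1/2}\|u\|_2$. The difference $u-\tilde u$ satisfies all linearized constraints. Therefore
$$\langle u,Hu\rangle\ge(\sigma-CL^{d/2}\ell^{-1/2})\|u\|_2^2 .$$

For general $u=Qu$, apply this inequality to $1_{\Omega+s}u$, sum over $s\in\Lambda$, and divide by $\#\Omega$. The left side becomes $\sum_t\vartheta_t\langle u,H_t\tau_tu\rangle$, where $0\le1-\vartheta_t\le d|t|/L$ by (4). Thus
$$\langle u,Hu\rangle\ge(\sigma-d\Gamma/L-CL^{d/2}\ell^{-1/2})\|u\|_2^2 .$$
Choose first $L$ and then $\ell$ large. □

Let $\mu(z)=\sum_i\varphi_z(i)$ be the weight of the node $z$. These weights sum to $N$.

**Lemma 5.** *Let $G$ be admissible and $\ell$ large. Suppose that $b:\Lambda\to\mathbb R^p$ satisfies $|b|\le1$ and $\chi_j|D_jb|\le1/\ell$ for all $j$. Then $v=(RGP)^{-1}Rb$ satisfies*
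$$\sum_{z\in Z}\mu(z)\,b(z)\cdot v(z)\ge\frac\sigma{\Gamma^2}\sum_{z\in Z}\mu(z)|b(z)|^2-CN\ell^{-1/2}.$$

*Proof.* Let $y=G^{-1}b$. By Lemma 3, $\|y\|_\infty\le C$. The identity
$$G(\chi_jD_jy)=\chi_jD_jb-\sum_t\chi_j(D_jG_t)\tau_{t+e_j}y+[G,\chi_j]D_jy,$$
together with (3) and Lemma 3, gives
$$\chi_j|D_jy|\le C/\ell.\tag{9}$$

*Step 1: $v$ is close to $Ry$.* Put $\Pi_j=P_jR_j$. On every closed element of $\Lambda_j$ of length at least two, $\chi_j\ge1/2$. So (9) implies $|(I-\Pi_j)y(i)|\le C\operatorname{dist}(i_j,Z_j)/\ell$. Now use
$$I-PR=\sum_{j=1}^d\Pi_1\cdots\Pi_{j-1}(I-\Pi_j).\tag{10}$$
The factors $\Pi_1,\dots,\Pi_{j-1}$ average over sites with the same $j$th coordinate. Hence $|(y-PRy)(z+t)|\le C|t|/\ell$ for $z\in Z$. It follows that $\|RGPRy-Rb\|_\infty\le C/\ell$, and Lemma 3 gives $\|v-Ry\|_\infty\le C/\ell$.

It therefore suffices to prove $\sum_z\mu(z)h(z)\ge-CN\ell^{-1/2}$ for the scalar function
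$$h=b\cdot y-\sigma\Gamma^{-2}|b|^2 .$$
By (9), this function satisfies $\chi_j|D_jh|\le C/\ell$.

*Step 2: box averages of $h$ are almost nonnegative.* Let $\Omega$ be any box of side $L=\lceil\sqrt\ell\,\rceil$, and put $u=1_\Omega y$. Then $Gu=1_\Omega b+r$, where $r=[G,1_\Omega]y$. We have $\|r\|_\infty\le C$, and $\sum_i|r(i)|\le C\,\#\Omega/L$ by (4). Consequently
$$0\le\langle u,Gu\rangle-\sigma\Gamma^{-2}\|Gu\|_2^2\le\sum_{i\in\Omega}h(i)+C\,\#\Omega/L.\tag{11}$$

*Step 3: the weighted sum is almost shift invariant.* Extend $\mu$ by zero to $\Lambda$. Then $\mu(i)=\prod_j\mu_j(i_j)$, where $\mu_j\ge0$ has sum $N_j$, and $\mu_j(i_j)=1$ unless $\operatorname{dist}(i_j,U_j)\le1$. Since $D_jh$ sums to zero along each cycle in direction $j$,
$$\sum_i\mu(i)D_jh(i+s)=\sum_i(\mu_j(i_j)-1)\prod_{k\ne j}\mu_k(i_k)\;D_jh(i+s).$$
The coefficients on the right have absolute sum at most $2N$. If $|s|\le L$, then $\chi_j(i+s)\ge1-(L+1)/\ell\ge1/2$ wherever they are nonzero. The expression is therefore $O(N/\ell)$. Adding at most $dL$ such expressions gives
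$$\Big|\sum_z\mu(z)\big(h(z+s)-h(z)\big)\Big|\le CNL/\ell,\qquad s\in\{0,\dots,L-1\}^d .$$
Average over $0\le s_j<\min\{L,N_j\}$ and use (11). The result is $\sum_z\mu(z)h(z)\ge-CN(1/L+L/\ell)$, as required. □

**Proof of Theorem 1.** By Lemma 1, regularity follows once $\|M^{-1}\|\le C$. Since $M$ is square, it suffices to bound every $(v;\nu;\kappa)$ for which $M(v;\nu;\kappa)=(r_1;r_2;r_3)$ has norm at most one.

Put $\gamma=\sigma/4+\Gamma^2/\sigma$ and
$$G=QH+\gamma(I-Q).$$
By Lemma 4,
$$\langle u,Gu\rangle\ge\tfrac\sigma2\|Qu\|_2^2-\Gamma\|Qu\|_2\|u-Qu\|_2+\gamma\|u-Qu\|_2^2\ge\tfrac\sigma4\|u\|_2^2 .$$
The decay assumption and part (a) of the resolution assumption now show that $G$ is admissible, with $\sigma/4$ and $2\Gamma+\gamma$ in place of $\sigma$ and $\Gamma$.

The second block equation and (8) give $\|(I-Q)v\|_\infty\le C$. Multiply the first block equation by $Q$, which eliminates $\nu$. With $b=QB^T\kappa$, the result is
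$$RGPv=-Rb+Qr_1+\gamma(I-Q)v .$$
By Lemma 3,
$$\|v+(RGP)^{-1}Rb\|_\infty\le C,\qquad\|v\|_\infty\le C(1+|\kappa|).\tag{12}$$
If $g_3=\emptyset$, then $\kappa$ is absent and $v$ is bounded.

Otherwise, take the inner product of the third block equation with $\kappa$. Part (b) of the resolution assumption, (12), and the bound on $(I-Q)v$ give
$$\kappa\cdot r_3=\frac1N\sum_{i,z}\varphi_z(i)\,\kappa\cdot B(i)v(z)=\frac1N\sum_z\mu(z)\,b(z)\cdot v(z)+O\big(|\kappa|+|\kappa|^2/\ell\big).$$
Part (b) and (8) also give
$$\frac1N\sum_z\mu(z)|b(z)|^2\ge\frac1N\|b\|_2^2-\frac C\ell|\kappa|^2\ge\Big(\sigma^2-\frac C\ell\Big)|\kappa|^2 .$$
For $\kappa\ne0$, Lemma 5 applies to $b/((1+\Gamma)|\kappa|)$. Combining it with (12) and the last two displays yields
$$(c-C\ell^{-1/2})|\kappa|^2\le C|\kappa| .$$
Thus $|\kappa|\le C$ for $\ell$ large, and (12) bounds $v$.

In either case, the first block equation and (8) bound $\nu$ at each node. This proves $\|M^{-1}\|\le C$.

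Finally, $x^*-PRx^*=(I-PR)(x^*-Pv)$ for every $v$. Hence $\epsilon\le2\|x^*-Pv\|_\infty$, and (2) follows from (1). □

The constraints $g_2$ were not required to be linear or to be preserved by interpolation, as they are in [1, Theorem 1]. By (1), the reconstructed solution satisfies them up to $O(\epsilon)$. The theorem also bounds the condition number of the reduced Jacobian independently of the mesh.

### 3.2. The General Case: a Sharp Condition for Coupled Constraints

For a general problem define
$$S=P^THP,\qquad E=H_{21}+H_{22}T,\qquad B_1=\begin{bmatrix}\nabla g_1\\ \nabla_{x_1}g_3\end{bmatrix},\qquad B_T=\begin{bmatrix}\nabla g_1\\ \nabla_{x_1}g_3+\nabla_{x_2}g_3\,T\end{bmatrix}.$$
The H-T assumption of [1] says that $E$ is small. In this notation,
$$M=\begin{bmatrix}S-T^TE&B_1^T\\B_T&0\end{bmatrix}.$$
Both $B_1$ and $B_T$ must have full row rank for $M$ to be invertible. We assume this, and let $\sigma_B>0$ bound their least singular values from below.

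The spaces $\mathcal V=\ker B_T$ and $\mathcal W=\ker B_1$ then have the same dimension. If it is zero, $M$ is invertible, so we assume that it is positive. Let $\theta$ be the largest principal angle between the two spaces. Thus $\cos\theta$ is the least length of the projection onto $\mathcal W$ of a unit vector of $\mathcal V$. For $0<\alpha\le\beta$ and $\eta\ge0$, consider the bounds
$$v^TSv\ge\alpha|v|^2\ \ (v\in\mathcal V),\qquad|S|\le\beta,\qquad|T^TE|\le\eta,\tag{13}$$
and the inequality
$$\Delta:=\alpha\cos\theta-\sqrt{\beta^2-\alpha^2}\,\sin\theta-\eta>0.\tag{14}$$

**Theorem 2.** *Let $B_1$ and $B_T$ be as above.*

*(i) Suppose that the smoothness assumption, (13), and (14) hold. Then there are $\epsilon_0,\delta,C>0$, depending only on $\Gamma,|T|,\sigma_B,\Delta$, such that (RE) is regular with constants $(\delta,C)$ whenever $\epsilon\le\epsilon_0$.*

*(ii) Let $g_1$ and $g_3$ be linear and homogeneous, and let $g_2=\emptyset$. Suppose that $\Delta\le0$, and that $T$ is injective or $\eta=0$. Then there is a quadratic $f$ for which $(x^*,\lambda^*)=0$ satisfies the regularity assumption with some $\sigma>0$, the bounds (13) hold, and $\epsilon=0$, but (RE) has a line of solutions through the origin.*

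*Proof.* (i) By (14), $\theta<\pi/2$. Let $v\in\mathcal V$ be a unit vector, and let $u$ be its normalized projection onto $\mathcal W$. The angle between $u$ and $v$ is at most $\theta$. The component of $Sv$ along $v$ is at least $\alpha$, so its component orthogonal to $v$ has length at most $\sqrt{\beta^2-\alpha^2}$. Therefore
$$u^T(S-T^TE)v\ge\Delta .$$

Now let $M(v;\nu)=(r_1;r_2)$, and split $v=v_0+v_1$ with $v_0\in\mathcal V$ and $v_1\perp\mathcal V$. The second equation gives $\sigma_B|v_1|\le|r_2|$. Projecting the first equation onto $\mathcal W$ gives $\Delta|v_0|\le|r_1|+|RHP|\,|v_1|$. Finally, $\sigma_B|\nu|\le|r_1|+|RHP|\,|v|$. This bounds $M^{-1}$, and Lemma 1 applies.

(ii) If $\theta>0$, choose unit principal vectors $v\in\mathcal V$ and $u\in\mathcal W$ for the angle $\theta$. Then $u=v\cos\theta+e\sin\theta$ with a unit vector $e\perp\mathcal V$, and the projection of $v$ onto $\mathcal W$ is $u\cos\theta$. Put $\zeta=\min\{\sqrt{\beta^2-\alpha^2},\,\alpha\cot\theta\}$. Define a symmetric matrix $S$ by
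$$Sv=\alpha v-\zeta e,\qquad Se=-\zeta v-\alpha e,\qquad S=\alpha I\ \text{ on }\{v,e\}^\perp .$$
If $\theta=0$, take a unit vector $u=v\in\mathcal V$, and put $\zeta=0$ and $S=\alpha I$.

In both cases $S$ satisfies (13). The projection of $Sv$ onto $\mathcal W$ is $\eta'u$, where $\eta'=\alpha\cos\theta-\zeta\sin\theta$ lies in $[0,\eta]$. Since $T$ is injective or $\eta'=0$, we can choose $E$ with $T^TE=\eta'uv^T$. Set
$$f(x)=\tfrac12x_1^TSx_1+(x_2-Tx_1)^TEx_1+k\,|x_2-Tx_1|^2 .$$
For every $k$, its Hessian satisfies $P^THP=S$ and $H_{21}+H_{22}T=E$.

A nonzero feasible $x$ with $x_2=Tx_1$ has $x_1\in\mathcal V$, and so $f(x)>0$. By compactness of the unit sphere, $f$ is positive definite on the feasible subspace for $k$ large (cf. [5, Lemma 1.25]). The constraint Jacobian has full row rank because $B_1$ does. Thus the regularity assumption holds.

Finally, $(S-T^TE)v$ is orthogonal to $\mathcal W$, so it equals $-B_1^T\nu$ for some $\nu$. Every multiple of $(v;\nu)$ solves (RE). □

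Under the hypotheses of [1, Theorem 1] we have $g_3=\emptyset$, so $\theta=0$. Moreover, $P\mathcal V$ lies in the null space of the constraints, and one may take $\alpha=\sigma$. Condition (14) becomes $|T^TE|<\sigma$, which recovers the regularity statement of that theorem.

If instead $\theta>0$, part (ii) applies with $\eta=0$, $E=0$, and $\beta/\alpha$ large. With coupled constraints, (RE) can therefore be singular even when the interpolation and H-T assumptions hold exactly.

## 4. Examples

### 4.1. Examination of the Assumptions

*The H-T assumption fails for coercive perfect crystals.* Take an unconstrained lattice problem with constant coefficients $H_t$ and $H\ge\sigma I$. The resolution assumption holds for every $\ell$ and every mesh. Let $x_1$ have the constant value $\xi\neq0$. Then $HPx_1$ has the constant value $\bar H\xi$, where $\bar H=\sum_tH_t\ge\sigma I$. Hence
$$\frac{\langle x_1,T^TEx_1\rangle}{\|x_1\|_2^2}=\frac{N-\#Z}{\#Z}\;\frac{\xi\cdot\bar H\xi}{|\xi|^2}\ge\sigma\,\frac{N-\#Z}{\#Z}.$$
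The proof in [1] requires $|T|\,|E|\le\sigma/8$. This fails as soon as more than one ninth of the sites are eliminated. Theorem 1 permits any coarsening ratio.

*The resolution assumption cannot be omitted.* Let $d=p=1$, let $N$ be even, and let $Z$ consist of the even sites. Let $H$ be block diagonal, with the positive definite block $\left[\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right]$ on each pair of sites $(2k,2k+1)$. Then $RHP$ annihilates the constants, so part (a) cannot be dropped.

For part (b), take $H=I$, $Z=\{0\}$, and $B(i)=\sin(2\pi i/N)$ with $N\ge3$. Part (a) holds with $\ell=N/(2\pi)$, but $RB^T=0$, so $M$ is singular.

*Theorem 1 is false for triangular elements.* Let $\Lambda=(\mathbb Z/6n\mathbb Z)^2$, and let $Z$ consist of the sites with both coordinates even. Let $X$ be the sum of the six shifts by $\pm e_1$, $\pm e_2$, and $\pm(e_1+e_2)$. Piecewise linear interpolation on the triangulation with these edge directions is $Pv=(I+X/2)R^Tv$. Take
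$$H=I+\tfrac12(X-I)^2,\qquad v(z)=\cos(\xi\cdot z),\qquad\xi=(2\pi/3,2\pi/3).$$
This $H$ is translation invariant, has finite range, and satisfies $H\ge I$. We have
$$R^Tv(i)=\tfrac14\sum_{k\in\{0,1\}^2}\cos((\xi+\pi k)\cdot i).$$
The four cosines all equal $v$ on $Z$. They are eigenfunctions of $X$, with eigenvalue $-3$ for $k=0$ and eigenvalue $1$ otherwise. Thus
$$RHPv=\tfrac14\big(9\cdot(-\tfrac12)+3\cdot\tfrac32\big)v=0 .$$
For $f(x)=\frac12\langle x,Hx\rangle$, (RE) has a line of solutions.

### 4.2. Application to a Density Functional Model with a Charge Constraint

Let $x(i)\in\mathbb R^p$ contain the electron density at $p$ equally weighted grid points of cell $i$. Consider
$$\min\ \sum_{i,a}W(x_a(i))+\tfrac12\langle x,Kx\rangle-\langle V,x\rangle\quad\text{s.t.}\quad\sum_{i,a}x_a(i)=N_e,\tag{15}$$
where $W(s)=C_Fs^{5/3}-C_xs^{4/3}$ is the Thomas–Fermi–Dirac energy density. Note that $W''(s)>0$ for $s>s_0=(2C_x/(5C_F))^3$.

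The interaction comes from a fixed symmetric positive semidefinite convolution $\sum_tK_t\tau_t$ on $\mathbb Z^d$, with $K_t$ decaying exponentially, as for a screened Coulomb potential. It is either periodized or restricted to a finite crystal. In the latter case, $K_t(i)=K_t$ if $i+t$ lies in the crystal, and $K_t(i)=0$ otherwise.

Let $\emptyset\ne Y_j\subset\Lambda_j$ be the layers that contain defects. For a finite crystal, $Y_j$ also contains the two boundary layers. Assume that, for fixed $C_V,c_V>0$,
$$|D_jV(i)|\le C_V\,e^{-c_V\operatorname{dist}(i_j,Y_j)}.$$

**Corollary 1.** *Let $x^*$ be a stationary point of (15) with values in a compact interval $\mathcal I\subset(s_0,\infty)$. Suppose that $N\ge\ell$ and that each $Z_j$ contains all layers within distance $2\ell$ of $Y_j$. If $\ell\ge\ell_0$, then (RE) is regular with constants $(\delta,C)$, and*
$$\|P\hat x_1-x^*\|_\infty+|\hat\lambda_3-\lambda_3^*|\le Ce^{-c\ell}.$$
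*The positive constants $\ell_0,\delta,c,C$ depend only on $d$, $p$, $W$, $\mathcal I$, the kernel, $C_V$, and $c_V$.*

*Proof.* The Hessian is $\operatorname{diag}W''(x^*)+K\ge(\min_{\mathcal I}W'')I$. The smoothness, regularity, and decay assumptions therefore hold uniformly in $N$. We take $a_t=(1+|t|)|K_t|$ for $t\ne0$, and $a_0=1+|K_0|+\max_{\mathcal I}W''$.

Taking differences in the optimality condition $W'(x^*)+Kx^*+\lambda_3^*=V$ gives
$$GD_jx^*=D_jV-\sum_t(D_jK_t)\tau_{t+e_j}x^* .$$
Here $G$ is $K$ plus a diagonal matrix of divided differences of $W'$ on $\mathcal I$. By Lemma 3, $\|G^{-1}\|_\infty\le C$. The difference $D_jK_t(i)$ vanishes unless $|t|\ge\operatorname{dist}(i_j,Y_j)$. Hence the right side decays exponentially in $\operatorname{dist}(i_j,Y_j)$.

For the weight $\omega(i)=e^{c\operatorname{dist}(i_j,Y_j)}$ we have
$$\|\omega G\omega^{-1}-G\|_\infty\le\sum_t|K_t|(e^{c|t|}-1),$$
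which tends to zero with $c$. For a small fixed $c>0$, it follows that
$$|D_jx^*(i)|\le Ce^{-c\operatorname{dist}(i_j,Y_j)}.\tag{16}$$

If $\operatorname{dist}(i_j,U_j)<\ell$, then $\operatorname{dist}(i_j,Y_j)>\ell$. At such sites, (16) gives $|D_jH_0|\le a_0/\ell$ for $\ell$ large. For $t\ne0$, the difference $D_jH_t$ vanishes there unless $|t|\ge\ell$, in which case it is at most $|K_t|\le a_t/\ell$. Since $Q$ and $B$ are constant, the resolution assumption holds.

Summing (16) along an element of length at least two gives $\|(I-\Pi_j)x^*\|_\infty\le Ce^{-c\ell}$. By (10), $\epsilon\le Ce^{-c\ell}$, and Theorem 1 applies. □

For a fixed number of point defects, accuracy $\varepsilon$ thus requires only $O(\log^d(1/\varepsilon))$ representative cells, whatever the size of the crystal.

## 5. Conclusion and Future Work

For coercive lattice problems with decaying interactions, on tensor-product meshes that satisfy the resolution assumption, regularity of the reduced equations needs neither the H-T assumption nor separable constraints. Once the interpolation error is small, the reduced solution is quasi-optimal, uniformly in the lattice size and the mesh. For general problems, (14) extends the theorem of [1] to coupled constraints and is sharp in the sense of Theorem 2(ii).

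Two cases lie outside the uniform estimates. For elastic models such as the Lennard-Jones chain, $\sigma$ tends to zero as $N$ grows. For the unscreened Coulomb kernel used in the computations of [1], $\Gamma$ grows with $N$. Theorem 2 applies to these models whenever its hypotheses hold, but size-independent bounds for them are not proved here.
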